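# Recovering a Toeplitz Covariance by Moving Frequencies Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $P\times P$ Toeplitz covariance can be fitted by gradient descent on the amplitudes and frequencies of $K$ steering vectors. When both are free, the population likelihood is known to be benign for every $K\ge P$, so extra atoms play no role in the theory. We ask what happens when the amplitudes are frozen at equal values and only the frequencies move. Overparameterization then decides the outcome. Let $\chi$ be the ratio of the average eigenvalue of the covariance to its smallest eigenvalue. One source in white noise already requires $K\ge(P-1)\chi$ atoms. We prove that gradient descent with decreasing diagonal loading recovers every positive definite Toeplitz covariance once $K>\pi(P-1)\chi$. Without loading, $O(P\chi(1+P\log\chi))$ atoms suffice, and with finite samples the iterates reach a stationary point of the Toeplitz likelihood at fixed trace. No randomness is used. These guarantees hold although the landscape is not benign: we construct covariances with condition number polynomial in $P$ that have a spurious local minimum with at least $P^P$ atoms.

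## I. Introduction

Stationary time series and uniform linear arrays lead to Toeplitz covariance matrices. By Carathéodory's theorem, every positive definite Toeplitz matrix has the form
$$
C=\sum_{k=1}^K a_k\,v(\omega_k)v(\omega_k)^H,\qquad v(\omega)=[1,e^{i\omega},\dots,e^{i(P-1)\omega}]^T,
$$
with positive amplitudes [2]. Grid methods such as SPICE [3] fix the frequencies and fit the amplitudes. Busbib and Wiesel [1] fit both by gradient descent (GD) on the Gaussian likelihood. They prove that every population stationary point recovers $C$, and that GD converges to it. Their theorems hold already at $K=P$, and the benefit of a larger $K$ appears only in their experiments.

This leaves a third possibility, which is to fix the amplitudes and fit the frequencies. It amounts to running the algorithm of [1] with its amplitude step size set to zero. The atoms become identical particles, and power can only be transported. The proof in [1] needs two equations per atom, and one of them is now missing. We ask whether GD still recovers the covariance, and how many atoms it needs.

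An exact fit with equal amplitudes is a Chebyshev-type quadrature. Such quadratures exist under a total variation criterion of Kane [4], used for trigonometric polynomials by Gilboa and Peled [5]. This criterion yields existence at the order of $K$ that we obtain, but its proof is topological and does not address local optimization. For spherical designs, Sloan and Womersley [6] show that a stationary configuration is exact if its points cover the sphere finely enough. That hypothesis concerns the final configuration, and descent need not preserve it.

The question also belongs to the theory of particle gradient descent. The global convergence results of Chizat and Bach [7] and Chizat [8] let the particle weights change. Results for fixed weights use additional ingredients, such as injected noise [9] or displacement convexity [10]. Strict saddles are usually avoided by random initialization [11]. Here the weights are fixed, the number of particles is finite, and the iteration is deterministic.

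Our contributions are the following.

- **An overparameterization threshold.** In the population setting, frequency-only GD with diagonal loading recovers the covariance whenever $K>\pi(P-1)\chi$. For $P\ge3$, no method can improve this bound by more than a factor of $\pi$.
- **Deterministic convergence without loading.** From the uniform grid, $K\ge2\pi(P-1)\chi(1+P\log\chi)$ atoms suffice. A corresponding statement holds for every positive definite sample covariance.
- **Spurious minima far above the threshold.** No number of atoms polynomial in $P$ and the condition number guarantees a benign landscape. GD succeeds because the spurious minima have a higher loss than its starting point.

### Notation

We assume $P\ge2$ and write $n=P-1$. Frequencies are taken modulo $2\pi$. The condition number of $C\succ0$ is $\kappa(C)$. We identify $u\in\mathbb C^P$ with the function $f_u(\omega)=e^{in\omega/2}v(\omega)^Hu$. These functions form the space $\mathcal V$ spanned by $e^{ij\omega}$, $j=-n/2,-n/2+1,\dots,n/2$. Parseval's identity gives
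$$
\int_0^{2\pi}|f_u|^2=2\pi\|u\|^2,\qquad \int_0^{2\pi}|f_u'|^2\le2\pi(n/2)^2\|u\|^2. \tag{1}
$$

## II. Problem Formulation

### A. Likelihood with Frozen Amplitudes

Let $S\succ0$ be a sample covariance. In the *population setting*, $S$ equals the true Toeplitz covariance $C$. Put
$$
r=\frac{\operatorname{tr}S}{P},\qquad a=\frac rK,\qquad \chi=\frac{r}{\lambda_{\min}(S)},\qquad \gamma=\frac{K}{\pi n\chi}.
$$
Note that $1\le\chi\le\kappa(S)$. The ratio $\gamma$ measures overparameterization. The amplitude $a$ is the initial amplitude in [1], and our model is
$$
\hat C(\boldsymbol\omega)=a\sum_{k=1}^Kv(\omega_k)v(\omega_k)^H. \tag{2}
$$
When it is nonsingular, $\hat C$ belongs to the set $\mathcal T_r$ of positive definite Toeplitz matrices with diagonal entries $r$.

Up to a constant, the Gaussian negative log-likelihood (NLL) is
$$
L=\operatorname{tr}(S\hat C^{-1})-\log\det(S\hat C^{-1})-P=\sum_{i=1}^P\phi(b_i). \tag{3}
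$$
Here $\phi(b)=b-1-\log b\ge0$, and the $b_i$ are the eigenvalues of $S\hat C^{-1}$. We set $L=+\infty$ when $\hat C$ is singular.

### B. The Residual Polynomial

As in [1], define
$$
E=\hat C^{-1}(\hat C-S)\hat C^{-1},\qquad p(\omega)=v(\omega)^HEv(\omega)=\sum_{|\ell|\le n}c_\ell e^{i\ell\omega}.
$$
The matrix $E$ is the gradient of the NLL with respect to $\hat C$, so
$$
\partial L/\partial\omega_k=a\,p'(\omega_k). \tag{4}
$$
The coefficient $c_\ell$ is the sum of the $\ell$-th diagonal of $E$. Hence $p$ is constant exactly when $\hat C$ is a stationary point of the NLL over $\mathcal T_r$.

In the population setting, $\hat C-C$ is Toeplitz with zero diagonal. A constant $p$ then gives, by the last step of the argument in [1],
$$
0=\operatorname{tr}\big(E(\hat C-C)\big)=\|\hat C^{-1/2}(\hat C-C)\hat C^{-1/2}\|_F^2, \tag{5}
$$
and therefore $\hat C=C$.

### C. Overparameterization Is Necessary

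Let $P\ge3$ and $C=b\,v(0)v(0)^H+\sigma^2I$ with $b\ge0$ and $\sigma^2>0$. Then $\chi=1+b/\sigma^2$ can be any number at least one. We adapt Bernstein's classical lower bound for equal-weight quadrature [12].

Suppose that $\hat C=C$. Matching the lags $0$, $1$ and $2$ gives
$$
a\sum_k(\cos^2\omega_k-\cos\omega_k)=\sigma^2/2>0.
$$
Some atom therefore has $\cos\omega_k<0$, and it satisfies $|v(\omega_k)^Hv(0)|^2\le\sin^{-2}(\omega_k/2)<2$. Let $u$ be the component of $v(\omega_k)$ orthogonal to $v(0)$. Then $\|u\|^2\ge P-2/P\ge n$, and
$$
\sigma^2\|u\|^2=u^H\hat Cu\ge a\|u\|^4.
$$
Since $a=r/K$, an exact fit requires
$$
K\ge(P-1)\chi. \tag{6}
$$
The range of (2) is compact, so with fewer atoms the error is bounded away from zero.

## III. Landscape of Frequency-Only Optimization

A *second-order stationary point* is a point where $L$ is finite, the gradient vanishes, and the Hessian is positive semidefinite.

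**Theorem 1.** *Let $S\succ0$ and $\gamma>1$. At every second-order stationary point with $L<\phi(\gamma)$, the matrix $\hat C$ is stationary for the NLL over $\mathcal T_r$. In the population setting, $\hat C=C$.*

*Proof.* Suppose that $p$ is not constant. By (4), every atom lies at a critical point of $p$. Call a critical point *repelling* if $p''<0$ there.

If $\omega_j=\omega_k$, move these two atoms in opposite directions at unit speed. The first derivative of $\hat C$ vanishes, so the second derivative of $L$ is $2a\,p''(\omega_k)$. Hence a repelling point carries at most one atom.

Lemma 1 in Appendix A shows that every such configuration has $\lambda_{\min}(\hat C)\le\pi na$. It follows that
$$
\max_ib_i\ge\frac{\lambda_{\min}(S)}{\lambda_{\min}(\hat C)}\ge\gamma,\qquad\text{and so}\qquad L\ge\phi(\gamma). \tag{7}
$$
This contradiction shows that $p$ is constant. The population claim follows from (5). ∎

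The reason behind Lemma 1 is that $p$ has at most $P-1$ critical points where atoms can accumulate. A covariance of rank $P$ must then rely on isolated atoms in some direction, and these carry little power when $K$ is large. Splitting coincident components is a standard device [13], recently used for Gaussian mixtures in [14]. Related multiplicity patterns occur in the study of Vandermonde maps [15].

The level $\phi(\gamma)$ grows linearly in $K$. One might expect that a moderately larger $K$ removes the remaining local minima altogether. It does not.

**Theorem 2.** *There are absolute constants $c$ and $P_0$ with the following property. For every $P\ge P_0$ and $R\ge P$, there are a Toeplitz matrix $C\succ0$ and an integer $K$ with*
$$
\kappa(C)\le R^c,\qquad K\ge R^P,
$$
*such that the population objective has a local minimizer with $\hat C\ne C$.*

The proof is in Appendix C. The covariance consists of two sources in white noise. Three single atoms lie near the sources. The polynomial $-p$ resembles a Dolph–Chebyshev beam pattern [16], and all other atoms are caught at the peaks of its sidelobes. The sidelobes are exponentially low, which allows them to hold exponentially many atoms.

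## IV. Recovery via Gradient Descent

We use a backtracking line search, with a cap on the step size that keeps atoms from colliding.

> **Algorithm 1: Frequency-only GD.**
> The inputs are $S$, initial frequencies, $\eta_0>0$, and $\alpha,\beta\in(0,1)$. Repeat the following steps.
> 1. Compute $p$ and set $\eta=\min\{\eta_0,\ (2\sum_\ell\ell^2|c_\ell|)^{-1}\}$, with $1/0=\infty$.
> 2. Form the trial point $\omega_k^+=\omega_k-\eta\,p'(\omega_k)$, $k=1,\dots,K$.
> 3. Accept it if $L(\boldsymbol\omega^+)\le L(\boldsymbol\omega)-\alpha\eta a\sum_kp'(\omega_k)^2$. Otherwise replace $\eta$ by $\beta\eta$ and return to step 2.

**Theorem 3.** *Let $S\succ0$ and $\gamma>1$. Start Algorithm 1 from distinct frequencies with $L<\phi(\gamma)$. Then the frequencies converge, and the limiting covariance is stationary for the NLL over $\mathcal T_r$. In the population setting, it equals $C$.*

*The uniform grid $\omega_k=2\pi(k-1)/K$ satisfies these assumptions whenever*
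$$
K\ge2\pi(P-1)\chi\,(1+\Delta),\qquad \Delta=\log\frac{r^P}{\det S}\le P\log\chi. \tag{8}
$$

*Proof.* By Lemma 2 in Appendix B, the iterates converge to a point where $\nabla L=0$ and $L<\phi(\gamma)$. Let $p_t$ and $\eta_t$ be the polynomial and the accepted step at iteration $t$. Then $p_t$ converges, with all its derivatives, to the polynomial $\bar p$ of the limit.

All atoms are moved by the same map $\omega\mapsto\omega-\eta_tp_t'(\omega)$. Its derivative is at least $1/2$, so it is a bijection of the circle. The frequencies therefore remain distinct at every finite time.

Suppose that two atoms converge to the same repelling point of $\bar p$. For large $t$, both lie in a small interval on which $p_t''<0$. By the mean value theorem, each iteration multiplies their distance by a factor $1-\eta_tp_t''(\xi_t)\ge1$. Their distance is positive, so it cannot tend to zero.

Thus, in the limit, each repelling point carries at most one atom. If $\bar p$ were not constant, Lemma 1 and (7) would give $L\ge\phi(\gamma)$. Hence $\bar p$ is constant, and Section II-B gives both conclusions.

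Under (8) we have $K\ge P$, so the uniform grid gives $\hat C=rI$ and $L=\Delta$. Also $\gamma\ge2(1+\Delta)$, and hence $\phi(\gamma)>\gamma/2-1\ge\Delta$. ∎

For large $P_0$, the instances of Theorem 2 satisfy (8). Their global minimum is therefore zero, and GD from the uniform grid attains it in the limit despite the spurious minima.

Theorem 3 also gives global optimality for data close to the model. Suppose that some $C\in\mathcal T_r$ satisfies $\|C^{-1/2}(S-C)C^{-1/2}\|_F<1/4$. Steps 1–2 of [1, Appendix C] show that $\operatorname{tr}(E(\hat C-C))=0$ then implies $\hat C\prec2S$. This applies to every stationary point over $\mathcal T_r$. The NLL is strictly convex on the convex set $0\prec\hat C\prec2S$ [1], [17], and it attains its minimum over $\mathcal T_r$ by (3). The limit of GD is therefore the unique maximum likelihood estimate in $\mathcal T_r$.

The factor $1+\Delta$ in (8) pays for the loss at the starting point. Diagonal loading removes it. In the population setting, let
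$$
C_\tau=(1-\tau)\,rI+\tau C,\qquad 0\le\tau\le1,
$$
and let $L_\tau$ be the objective (3) with $S=C_\tau$. Start from the uniform grid and run $J$ stages, each continuing from the preceding one. Stage $j<J$ runs Algorithm 1 on $C_{j/J}$ until $L_{j/J}\le\phi(\gamma)/2$. Stage $J$ runs on $C$ indefinitely. Here $\chi$ and $\gamma$ refer to $C$.

**Theorem 4.** *Let $C\succ0$ be Toeplitz, and suppose that*
$$
K>\pi(P-1)\chi,\qquad J>\frac{2P\chi(\gamma+1)}{\phi(\gamma)}.
$$
*Then the first $J-1$ stages terminate, and the covariances in the last stage converge to $C$.*

*Proof.* Every $C_\tau$ has diagonal $r$ and satisfies $\lambda_{\min}(C_\tau)\ge\lambda_{\min}(C)$. Its overparameterization ratio is thus at least $\gamma$. By Theorem 3, a stage that starts from distinct frequencies with loss below $\phi(\gamma)$ drives its loss to zero. The frequencies stay distinct at all finite times.

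Suppose that $L_\tau\le\phi(\gamma)/2$ at the current $\hat C$, as is true initially with $\tau=0$. Then (3) gives $\hat C\succeq C_\tau/\gamma\succeq\lambda_{\min}(C)I/\gamma$. With $\hat C$ held fixed, every $s\in[0,1]$ satisfies
$$
\partial_sL_s=\operatorname{tr}\big((C-rI)(\hat C^{-1}-C_s^{-1})\big)\le\operatorname{tr}(C\hat C^{-1})+r\operatorname{tr}C_s^{-1}\le P\chi(\gamma+1).
$$
Hence $L_{\tau+1/J}<\phi(\gamma)$, and the theorem follows by induction over the stages. ∎

By (6), this number of atoms is optimal within a factor of $\pi$, for every $P\ge3$ and every $\chi$.

## V. Discussion and Future Work

With frozen amplitudes, the worst-case number of atoms needed to represent a covariance is of order $P\chi$, and a descent method succeeds with that many. Removing all spurious minima can require $\kappa^{\Omega(P)}$ atoms. An analysis based on a globally benign landscape would therefore greatly overestimate the overparameterization that GD needs.

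Several questions remain open. We do not know whether the factor $1+\Delta$ is necessary without loading, or whether spurious minima disappear for a fixed $C$ as $K\to\infty$. Our convergence results give no bound on the number of iterations. With finite samples, they concern the likelihood under the constraint $\operatorname{tr}\hat C=\operatorname{tr}S$, which frozen amplitudes impose.

## Appendix A. An Auxiliary Lemma

The total variation estimate in the next proof involves the same quantity as the existence criterion of [4], [5].

**Lemma 1.** *Let $p$ be a nonconstant real trigonometric polynomial of degree at most $n$. Suppose that $p'(\omega_k)=0$ for all $k$, and that each point with $p''<0$ carries at most one atom. Then the matrix (2) satisfies $\lambda_{\min}(\hat C)\le\pi na$.*

*Proof.* Let $Z=\{\omega:p'(\omega)=0,\ p''(\omega)\ge0\}$. This set contains all local minima of $p$, so it is nonempty.

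Suppose that $p'$ has $N_+$ simple zeros with $p''>0$, $N_-$ simple zeros with $p''<0$, $N_e$ zeros of even multiplicity, and $N_o$ zeros of odd multiplicity at least three. Upward and downward sign changes alternate, so $N_+\le N_-+N_o$. Counting zeros with multiplicity gives
$$
2n\ge N_++N_-+2N_e+3N_o\ge2(N_++N_e+N_o)=2|Z|.
$$
Since $|Z|<P$, there is a unit vector $u$ such that $f=f_u$ vanishes on $Z$.

The set $Z$ cuts the circle into open arcs. Two strict local maxima of $p$ have a local minimum between them, so each arc $I$ contains at most one atom. Since $f$ vanishes at both ends of $I$, this atom satisfies
$$
|f(\omega_k)|^2\le\frac12\int_I\big|(|f|^2)'\big|\le\int_I|f||f'|.
$$
Summing over the arcs and using Cauchy–Schwarz and (1), we obtain
$$
u^H\hat Cu=a\sum_k|f(\omega_k)|^2\le a\int_0^{2\pi}|f||f'|\le\pi na.\qquad∎
$$

## Appendix B. Convergence of the Iterates

**Lemma 2.** *If $S\succ0$ and the initial loss is finite, the iterates of Algorithm 1 converge to a point where $\nabla L=0$ and $L$ is at most its initial value.*

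*Proof.* We follow the standard argument for analytic objectives [18]. By (3), $L$ tends to infinity as $\hat C$ approaches a singular matrix. The initial sublevel set is therefore a compact subset of the torus, and $L$ is real analytic on a neighborhood of it. On a smaller neighborhood, the gradient, the Hessian and the coefficients $c_\ell$ are bounded. Hence the accepted steps $\eta_t$ are bounded below by a positive constant.

Write $L_t$ for the loss at iteration $t$. The acceptance rule and (4) give
$$
L_t-L_{t+1}\ge\frac{\alpha\eta_t}{a}\|\nabla L_t\|^2=\alpha\|\nabla L_t\|\,\|\boldsymbol\omega^{(t+1)}-\boldsymbol\omega^{(t)}\|.
$$
Thus $L_t$ decreases to a limit $L_\infty$, and $\nabla L_t\to0$. If $L_t=L_\infty$ for some $t$, the iterates are constant from then on.

Otherwise we use the Łojasiewicz gradient inequality. Applied on a finite cover of the compact set $\{L=L_\infty\}$, it provides $A>0$ and $\vartheta\in(0,1)$ with $(L_t-L_\infty)^\vartheta\le A\|\nabla L_t\|$ for all large $t$. By concavity,
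$$
(L_t-L_\infty)^{1-\vartheta}-(L_{t+1}-L_\infty)^{1-\vartheta}\ge\frac{\alpha(1-\vartheta)}{A}\|\boldsymbol\omega^{(t+1)}-\boldsymbol\omega^{(t)}\|.
$$
The left side is summable, so the iterates converge. ∎

## Appendix C. Proof of Theorem 2

Put $m=P-2$. We write $R^{O(1)}$ for a quantity bounded by an absolute power of $R$. A positive quantity is *moderate* if both it and its reciprocal are $R^{O(1)}$. Limits refer to $P\to\infty$, and they are uniform in $R\ge P$ and in the parameter $s_0$ below. We take $P$ large throughout.

*Step 1: a matrix with two decompositions.* Let $T_m$ be the Chebyshev polynomial, with zeros $t_1,\dots,t_m$. Choose positive $s_0,s_1$ with $s_0^2\in[1/3,7/20]$ and $s_1^2=1-s_0^2$. Set $y=2s_0/\sqrt m$ and
$$
Q(\omega)=\frac{T_m(R\cos(\omega/2))}{T_m(R)},\qquad G(\omega)=Q(\omega)^2(1-\cos y\cos\omega).
$$
We have $|Q|\le1$. The $m$ zeros $q_i$ of $Q$ lie within $O(1/R)$ of $\pi$, and their spacings are moderate. On the sidelobes between them, $|Q|\le1/T_m(R)\le R^{-m}$.

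The symmetry of the $t_i$ gives
$$
Q(\omega)^2=\prod_{i=1}^m\Big(1-\frac{\sin^2(\omega/2)}{1-t_i^2/R^2}\Big).
$$
Consequently,
$$
\frac m2\,G\Big(\frac{2s}{\sqrt m}\Big)\to g(s)=(s_0^2+s^2)e^{-s^2},\qquad g'(s)=2s(s_1^2-s^2)e^{-s^2}. \tag{9}
$$
The convergence is locally uniform for complex $s$, so it holds for all derivatives.

By (9), $G$ has a local minimum at $x_0=0$ and local maxima at $x_1\sim2s_1/\sqrt m$ and $x_2=-x_1$. Note that $x_1>y$. It also has a maximum in each of the $m-1$ sidelobes, at points $x_3,\dots,x_{P-1}$. We call $x_0,\dots,x_{P-1}$ the *nodes*.

Consider the trigonometric polynomial $H=(\cos\omega-\cos y)G'$, of degree $P$. It vanishes at the $P$ nodes and at the $P$ points $\pm y,q_1,\dots,q_m$. These are all its zeros, and they are simple. The two sets alternate around the circle, and $H'(0)>0$. Hence $H'$ is positive on the first set and negative on the second.

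For $|\ell|\le P-1$, the function $e^{i\ell\omega}/H(\omega)$ decays as $|\operatorname{Im}\omega|\to\infty$. Its residues in one period therefore sum to zero. In matrix form, this says
$$
X:=\sum_{j=0}^{P-1}\mu_jv(x_j)v(x_j)^H=C_0+\sum_{i=1}^m\frac{v(q_i)v(q_i)^H}{|H'(q_i)|}, \tag{10}
$$
where
$$
C_0=\nu\sum_\pm v(\pm y)v(\pm y)^H,\qquad \nu=\frac1{G'(y)\sin y},\qquad \mu_j=\frac1{(\cos x_j-\cos y)G''(x_j)}. \tag{11}
$$
All weights are positive, so $X\succ0$. By (9),
$$
\frac{\mu_1}{\mu_0}\to\frac{s_0^2e^{s_1^2}}{2(s_1^2-s_0^2)}.
$$
This limit is below $0.98$ at $s_0^2=1/3$ and above $1.1$ at $s_0^2=7/20$. By continuity, we can fix $s_0$ so that $\mu_0=\mu_1=\mu_2$ exactly.

On the sidelobes we have
$$
(\log G)'=\sum_i\cot\frac{\omega-q_i}2+O(1),\qquad (\log G)''=-\frac12\sum_i\csc^2\frac{\omega-q_i}2+O(1).
$$
At a node, the first expression vanishes. The term of the nearest zero is thus bounded by $O(1)$ plus the terms of the zeros on the opposite side, which are at least half a spacing away. The distance to the nearest zero is therefore moderate, and
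$$
1\le-(\log G)''(x_j)\le R^{O(1)},\qquad j\ge3. \tag{12}
$$
All distances between nodes are moderate as well.

*Step 2: stability for the rank-two target $C_0$.* For $z\in\mathbb R^P$, let
$$
X(z)=\sum_j\mu_jv(z_j)v(z_j)^H,\qquad \Phi(z)=\operatorname{tr}\big(C_0X(z)^{-1}\big).
$$
We show that $x=(x_j)$ is a nondegenerate local minimum of $\Phi$. The functions
$$
\psi_0(\omega)=\frac{Q(\omega)\cos(\omega/2)}{\sqrt{2\nu}\,Q(y)\cos(y/2)},\qquad \psi_1(\omega)=\frac{Q(\omega)\sin(\omega/2)}{\sqrt{2\nu}\,Q(y)\sin(y/2)}
$$
belong to $\mathcal V$ and vanish at all $q_i$. Let $U$ be the $P\times2$ matrix of their coefficients. By (10), $XU=C_0U$ and $U^HC_0U=I_2$. Since $C_0$ has rank two, it follows that
$$
C_0=C_0UU^HC_0=XUU^HX.
$$
Direct calculation now gives
$$
F:=v^HX^{-1}C_0X^{-1}v=\psi_0^2+\psi_1^2=\frac{G}{\nu G(y)},
$$
$$
\psi_0\psi_1=Fh,\qquad h(\omega)=\frac{\sin y\sin\omega}{2(1-\cos y\cos\omega)}.
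$$
In particular, $\partial_j\Phi(x)=-\mu_jF'(x_j)=0$.

Put $M(z)=U^HX(z)U$. The inequality $X(z)^{-1}\succeq UM(z)^{-1}U^H$ gives $\Phi(z)\ge\operatorname{tr}M(z)^{-1}$. Equality holds at $z=x$, where $M=I_2$ and $\Phi=2$. In any direction $\xi$, the second derivative of $\Phi$ at $x$ is therefore at least $2\|\dot M\|_F^2-\operatorname{tr}\ddot M$. Keeping only the off-diagonal entries of $\dot M$, we obtain
$$
\xi^T\nabla^2\Phi(x)\xi\ge N-d_0\xi_0^2,\qquad N=\sum_{j\ge1}d_j\xi_j^2+4\Big(\sum_{j\ge0}e_j\xi_j\Big)^2. \tag{13}
$$
Here $\rho_j=\mu_jF(x_j)$, $e_j=\rho_jh'(x_j)$, and
$$
d_j=\mu_j|F''(x_j)|=\rho_j|(\log G)''(x_j)|=\frac{\sin y\,(\log G)'(y)}{|\cos x_j-\cos y|}.
$$
The last numerator tends to $s_1^2-s_0^2\ge0.3$, so $d_j\ge1/7$ for every $j$. Also $\sum_j\rho_j=\operatorname{tr}M(x)=2$.

In the variable $s$ of (9), $h$ tends to $s_0s/(s_0^2+s^2)$. We find that $\rho_0\to(s_1^2-s_0^2)/s_1^2$, and that
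$$
\frac{h'(x_j)^2}{|(\log G)''(x_j)|}\to
\begin{cases}
1/(2s_1^2), & j=0,\\
s_0^2(s_1^2-s_0^2)^2/(4s_1^2), & j=1,2,\\
0, & j\ge3.
\end{cases}
$$
The last case is uniform in $j$, by (12) and the bound $h'=O(y)$ near $\pi$. Over the allowed range of $s_0$, the middle value is below $0.015$, and $(s_1^2-s_0^2)/(2s_1^4)$ exceeds $0.355$. Hence
$$
e_0^2/d_0\ge0.35,\qquad \sum_{j\ge1}e_j^2/d_j\le0.03.
$$
Cauchy–Schwarz, applied to $e_0\xi_0=\sum_{j\ge0}e_j\xi_j-\sum_{j\ge1}e_j\xi_j$, gives $e_0^2\xi_0^2\le(0.25+0.03)N$. Thus $d_0\xi_0^2\le0.8N$. The right side of (13) is then at least $0.2N\ge\frac19\sum_{j\ge0}d_j\xi_j^2$. We have proved
$$
\nabla\Phi(x)=0,\qquad \nabla^2\Phi(x)\succeq\tfrac1{63}I,\qquad -\mu_jF''(x_j)\ge\tfrac17\quad(j\ge1). \tag{14}
$$

*Step 3: polynomial bounds on $X$.* By (9), (11) and (12), the numbers $\nu$, $\mu_0$ and $\mu_jQ(x_j)^2$ are moderate. In particular,
$$
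\mu_j/\mu_0\ge R^{2m-O(1)},\qquad j\ge3. \tag{15}
$$
Let
$$
B=G'/Q=2Q'(1-\cos y\cos\omega)+Q\cos y\sin\omega.
$$
Its zeros are the nodes, and Bernstein's inequality gives $\|B'\|_\infty=O(P^2)$. Since $B'(x_j)=G''(x_j)/Q(x_j)$, each $\mu_jB'(x_j)^2$ is moderate. The functions
$$
\ell_j(\omega)=\frac{B(\omega)}{2\sqrt{\mu_j}\,B'(x_j)\sin((\omega-x_j)/2)}
$$
form an orthonormal basis of $\mathcal V$ for the norm $\|f_u\|_X^2=u^HXu=\sum_k\mu_k|f_u(x_k)|^2$. They satisfy $\|\ell_j\|_\infty=R^{O(1)}$, so
$$
\operatorname{tr}X^{-1}=\sum_j\frac1{2\pi}\int_0^{2\pi}\ell_j^2=R^{O(1)}. \tag{16}
$$
In this basis, differentiation has the entries
$$
\sqrt{\mu_k}\,\ell_j'(x_k)=\frac{\sqrt{\mu_k}\,B'(x_k)}{2\sqrt{\mu_j}\,B'(x_j)\sin\frac{x_k-x_j}2}\quad(k\ne j),\qquad \sqrt{\mu_j}\,\ell_j'(x_j)=\frac12\sum_{k\ne j}\cot\frac{x_j-x_k}2.
$$
All are $R^{O(1)}$. Hence there is $\Lambda$ with $1\le\Lambda\le R^{O(1)}$ such that
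$$
\|f'\|_X\le\Lambda\|f\|_X,\qquad f\in\mathcal V. \tag{17}
$$

*Step 4: equal amplitudes, noise, and the full likelihood.* Let $\varepsilon=R^{-c_1}$, where the absolute constant $c_1$ is chosen below. Define
$$
K_j=\lceil\mu_j/\mu_0\rceil,\qquad K=\sum_jK_j,\qquad \theta=\frac{K\mu_0}{2\nu+\varepsilon},\qquad C=\theta(C_0+\varepsilon I).
$$
The diagonal of $C$ is $K\mu_0$, so the frozen amplitude is $a=\mu_0$. We have $K_0=K_1=K_2=1$ and $\kappa(C)\le1+2P\nu/\varepsilon\le R^{c_1+O(1)}$.

Put $\zeta_j=K_j\mu_0/\mu_j$. If $P$ is large in terms of $c_1$, then (15) gives
$$
K\ge R^P,\qquad \theta^{-1}\le\varepsilon,\qquad |\zeta_j-1|\le\varepsilon. \tag{18}
$$

Place $K_j$ atoms at each $z_j$, and normalize by $X$:
$$
w_j(\omega)=\sqrt{\mu_j}\,e^{-in\omega/2}X^{-1/2}v(\omega),\qquad Y=\sum_j\zeta_jw_j(z_j)w_j(z_j)^H=X^{-1/2}\hat CX^{-1/2}.
$$
Let $W=X^{-1/2}(C_0+\varepsilon I)X^{-1/2}$. Up to an additive constant, $L/\theta$ equals
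$$
\tilde\Phi(z)=\operatorname{tr}(WY^{-1})+\theta^{-1}\log\det Y.
$$
The residual polynomial satisfies
$$
\mu_jp(\omega)/\theta=w_j(\omega)^H\big(\theta^{-1}Y^{-1}-Y^{-1}WY^{-1}\big)w_j(\omega).
$$

Regard these two expressions as functions of independent variables $(z,\zeta,\varepsilon,\theta^{-1})$ near $(x,\mathbf 1,0,0)$. At this point, $Y=I$, the matrix $W$ is an orthogonal projection, and $\mu_jp/\theta=-\mu_jF$. Moreover, $\tilde\Phi=\Phi$ whenever $(\zeta,\varepsilon,\theta^{-1})=(\mathbf 1,0,0)$.

By (17), $\|w_j^{(i)}(x_j)\|\le\Lambda^i$ for all $i\ge0$. Taylor's series then gives $\|w_j^{(i)}(\omega)\|\le3\Lambda^i$ for $|\omega-x_j|\le1/\Lambda$. Hence $\|Y-I\|_2\le1/2$ on a neighborhood of moderate radius. On that neighborhood, using also (16), the derivatives of $\tilde\Phi$ up to order three and the first derivatives of $\mu_jp''(z_j)/\theta$ are $R^{O(1)}$. None of these bounds depends on $c_1$.

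By (14) and Taylor's theorem, every sufficiently small moderate radius $\delta$ satisfies
$$
\Phi(z)\ge\Phi(x)+\delta^2/200\qquad\text{for }\|z-x\|=\delta.
$$
Choose first $\delta$ and then $c_1$. By (14), (18) and the derivative bounds, this can be done so that, on the whole ball $\|z-x\|\le\delta$,
$$
|\tilde\Phi(z)-\Phi(z)|<\delta^2/400,\qquad p''(z_j)>0\quad(j\ge1).
$$
Then $\tilde\Phi$ is larger on the boundary of the ball than at its center. It therefore has a local minimizer $z^*$ in the interior.

*Step 5: the groups do not split.* Write any nearby configuration of all $K$ atoms as $\omega_k=z_{j(k)}+\xi_k$. Here $j(k)$ is the group of atom $k$, and the $\xi_k$ sum to zero within each group. In particular, $\xi_k=0$ for the three single atoms.

At $\xi=0$, and for every $z$, the first derivative of $\hat C$ in such a direction vanishes. The first derivative of $L$ is therefore zero, and its second derivative is
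$$
a\sum_kp''(z_{j(k)})\,\xi_k^2.
$$
By Step 4, this form is positive definite on the allowed $\xi$ when $z$ is near $z^*$. By continuity of the Hessian,
$$
L(z,\xi)\ge L(z,0)\ge L(z^*,0)
$$
on a neighborhood of $(z^*,0)$. This configuration is thus a local minimizer with respect to all $K$ frequencies. Its polynomial $p$ is not constant, so $\hat C\ne C$. ∎
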